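# Linear Liftings of Epidemics with Herd Behavior: Matching Bounds on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Games played during an epidemic require infection forecasts under many herd behaviors. Liu, Zhao and Zhu proposed Carleman linearization for this task. In this paper, we determine how far that approach can be improved. We consider degree-based mean-field SIS epidemics with $n$ classes, recovery rate $\gamma$, and infection rates at most $\mu>\gamma$. A lifting maps the initial state to arbitrary behavior-independent features, evolves them by a behavior-dependent linear system, and has a linear output. We require error at most $\epsilon$ up to time $T$, for all initial states and behaviors. For long horizons and small errors, the exponent of $n$ in the worst-case dimension, as $n\to\infty$, has order $e^{(\mu-\gamma)T/2}\ln(1/\epsilon)$. For each fixed $T$, we find its exact leading constant as $\epsilon\to0$. The lower bound already holds for constant behaviors on a regular network. An explicit reduced Carleman system attains the same order and remains accurate when the behavior changes in time.

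**Keywords** Evolutionary game · Epidemic dynamics · Carleman linearization · Koopman lifting · Approximate rank

## 1 Introduction

People adjust their social activity to an epidemic, and their adjustments change its course. The payoff of a strategy therefore depends on the solution of a nonlinear system whose coefficients are chosen by the herd. A linear surrogate for this system would simplify both forecasting and the estimation of behavior from data.

Liu, Zhao and Zhu [1, Section 5.3] propose such a surrogate for their dynamics-coupled evolutionary game. They lift the infection probabilities to all monomials of degree at most $C$. The monomials do not depend on the herd behavior, which enters only through the system matrix. They suggest increasing $C$, with periodic resets, until the approximation is accurate. With $n$ degree–strategy classes, there are on the order of $n^C$ monomials. It is natural to ask whether better features, perhaps learned from data, could avoid this cost.

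In this paper, we show that the choice of features cannot remove it. Let $\gamma$ be the recovery rate, let $\mu>\gamma$ bound the infection rates, and put

$$\beta=\frac{\mu}{\mu-\gamma}\left(e^{(\mu-\gamma)T}-1\right).$$

We consider liftings with behavior-independent features and a linear output. They must have error at most $\epsilon$ on $[0,T]$, for every initial state and every behavior. We write their smallest worst-case dimension as $n^\kappa$ and let $n\to\infty$. For $\beta\ge1$ and $\epsilon\le(1-\gamma/\mu)^2/4$, every limit point of $\kappa$ lies between $\frac14\sqrt\beta\ln(1/\epsilon)$ and $6\sqrt\beta\ln(1/\epsilon)$. For fixed $T$ and $\epsilon\to0$, these limit points satisfy

$$\kappa=(1+o(1))\,\frac{\ln(1/\epsilon)}{2\operatorname{arsinh}(\beta^{-1/2})}.$$

Thus the worst-case dimension is doubly exponential in the horizon, provided that there are enough classes. We also give a bound for finite $n$. It applies to every degree distribution when each population has at least two strategies and all infection rates exceed $\gamma$.

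The reason is that an outbreak tests whether two sets intersect. The initial state specifies the infected classes, the herd behavior specifies the occupied classes, and the epidemic grows if they overlap. This test has no small linear representation.

Section 2 reviews earlier work, and Section 3 defines the problem. We prove the lower bounds in Section 4 and construct the matching liftings in Section 5. Section 6 evaluates the bounds, and Section 7 concludes.

## 2 Related Work

The epidemic in [1] is the degree-based model of [2], refined by strategies. We use its equations but none of the game-theoretic results of [1].

Error bounds for Carleman truncations are developed in [3,4]. The truncations can diverge at late times, even for the logistic equation. Recent remedies use several charts [5] or analytic continuation [6], and [7] studies graph-based reductions of the lifting for networked epidemics. These works analyze particular constructions. Obstructions to exact linear or bilinear embeddings appear in [8,9,10]. Our lower bounds are quantitative, tolerate a fixed error, and allow discontinuous features. We are not aware of earlier matching bounds of this kind for network epidemics.

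Our main tool for the lower bounds is Sherstov's pattern matrix method [11], which generalizes Razborov's bound for set disjointness [12]. Lemma 1 is [11, Theorem 1.4] adapted to interval-valued targets, with the same proof. The use of Markov's inequality in Theorem 1 follows [13].

The upper bounds use McKean's branching representation [14], approximate inclusion–exclusion [15], and the Chebyshev truncation of monomials [16]. Our contributions are the reduction from the epidemic, the invariant subspaces that turn polynomial approximations into linear differential equations, and the sharp constant.

## 3 Problem setting

### 3.1 The epidemic under a herd behavior

Population $d$ consists of the players of degree $d$. It has mass $m^d>0$ and strategies $s^d_1<\dots<s^d_{n^d}$ in $[0,1]$. A herd behavior $x\in\mathcal X$ assigns masses $x^d_i\ge0$ with $\sum_ix^d_i=m^d$. We call $j=(d,i)$ a *class* and let $n=\sum_dn^d$. With contagion rate $\lambda$, define

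$$\theta_j=\lambda d(1-s^d_i),\qquad w_j(x)=\frac{dx^d_i}{\bar d},\qquad \bar d=\sum_ddm^d.$$

Then $w(x)$ is a probability vector. The infected fractions obey [1, Eqs. (4)–(5)]

$$\dot I_j=-\gamma I_j+\theta_j(1-I_j)\Theta,\qquad \Theta=\sum_jw_j(x(t))I_j. \tag{1}$$

We fix $\mu>\gamma>0$ and assume throughout that $\theta_j\le\mu$. A *behavior path* is a piecewise continuous map $x:[0,T]\to\mathcal X$. The payoff of class $j$ is $s^d_ir-(1-s^d_i)I_j$ for a constant $r$, so an approximation of $I$ gives an equally accurate approximation of all payoffs.

### 3.2 Linear liftings

**Definition 1** A *lifting* of dimension $N$ consists of any map $\Phi:[0,1]^n\to\mathbb R^N$, a continuous map $L:\mathcal X\to\mathbb R^{N\times N}$, and a matrix $P\in\mathbb R^{n\times N}$. Its prediction is

$$\dot z=L(x(t))z,\qquad z(0)=\Phi(I(0)),\qquad \hat I(t)=Pz(t). \tag{2}$$

It is *$(\epsilon,T)$-accurate* if $\|\hat I(t)-I(t)\|_\infty\le\epsilon$ for all $t\le T$, all $I(0)\in[0,1]^n$, and all behavior paths.

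The Carleman system of [1] is a lifting, as is every bilinear Koopman model with a linear output. If the features are periodically recomputed from the infection state, then $T$ is the time between resets.

Let $N(n,T,\epsilon)$ be the least dimension that suffices for every model with $n$ classes. We study

$$\kappa^-=\liminf_{n\to\infty}\frac{\ln N(n,T,\epsilon)}{\ln n},\qquad \kappa^+=\limsup_{n\to\infty}\frac{\ln N(n,T,\epsilon)}{\ln n}.$$

### 3.3 The logistic benchmark

Let $f^\nu_t$ be the flow of $\dot y=y(\nu(1-y)-\gamma)$. For $\nu>\gamma$,

$$f^\nu_t(y)=\frac{K_ty}{1+\beta_ty},\qquad K_t=e^{(\nu-\gamma)t},\qquad \beta_t=\frac{\nu(K_t-1)}{\nu-\gamma}. \tag{3}$$

Unless stated otherwise, we take $\nu=\mu$, and we drop the subscript when $t=T$. Put

$$p=f(1)=\frac K{1+\beta},\qquad \ln\rho=\operatorname{arcosh}(1+2/\beta)=2\operatorname{arsinh}(\beta^{-1/2}).$$

We have $1-\gamma/\mu<p<1$ and $\ln\rho\le2/\sqrt\beta$.

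For a constant behavior, (1) gives $\dot\Theta=\Theta\big(\sum_jw_j\theta_j(1-I_j)-\gamma\big)$. If $\theta_j\ge\nu$ on the support of $w$, scalar comparison yields

$$f^\nu_T(\Theta(0))\le\Theta(T)\le f^\mu_T(\Theta(0)). \tag{4}$$

## 4 Lower bounds

In this section, accuracy is needed only at time $T$ and only for constant behaviors.

### 4.1 The epidemic as a pattern matrix

Fix positive integers $k,q$, and write $[q]=\{1,\dots,q\}$. Rows are indexed by $a\in\{0,1\}^{k\times q}$ and columns by $(\sigma,b)\in[q]^k\times\{0,1\}^k$. Each entry determines $y\in\{0,1\}^k$ through $y_l=a_{l\sigma_l}\oplus b_l$. We write $|y|=\sum_ly_l$.

**Lemma 1** *Let $f_-\le f_+$ map $\{0,\dots,k\}$ to $[0,1]$, let $0\le\epsilon<\delta$, and let $C\ge1$ be an integer. Suppose that no polynomial $Q$ of degree less than $C$ satisfies $f_--\delta\le Q\le f_++\delta$ on $\{0,\dots,k\}$. If every entry of $M$ lies in $[f_-(|y|)-\epsilon,\ f_+(|y|)+\epsilon]$, then*

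$$\operatorname{rank}M\ge\Big(\frac{\delta-\epsilon}{1+\epsilon}\Big)^2q^C.$$

*Proof* Let $\mathcal B$ be the compact convex set of functions $g$ on $\{0,1\}^k$ with $f_-(|y|)-\delta\le g(y)\le f_+(|y|)+\delta$. Averaging a polynomial over each level $|y|=l$ gives a univariate polynomial in $l$ of no larger degree. Hence $\mathcal B$ contains no polynomial of degree less than $C$. By separation, there is $\psi$ orthogonal to all such polynomials, with $\sum_y|\psi(y)|=1$ and $\sum_y\psi(y)g(y)>0$ on $\mathcal B$.

Give the rows and columns the uniform measure, so that $y$ is uniform. Define the matrix $\Psi=2^k\psi(y)$. The function $\mathbb E[M\mid y]-(\delta-\epsilon)\operatorname{sgn}\psi(y)$ belongs to $\mathcal B$. Therefore $\mathbb E[\Psi M]\ge\delta-\epsilon$.

Expand $\Psi=\sum_{J\subseteq[k]}c_J\chi_J(y)$ in parity functions. Then $|c_J|\le1$, and $c_J=0$ for $|J|<C$. For a function $v(a)$ with Fourier coefficients $\hat v$,

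$$\mathbb E_a[\Psi v]=\sum_Jc_J\chi_J(b)\,\hat v(\{(l,\sigma_l):l\in J\}).$$

Orthogonality in $b$ and Parseval's identity show that its mean square is

$$\sum_Jc_J^2q^{-|J|}\sum_{\tau\in[q]^J}\hat v(\{(l,\tau_l):l\in J\})^2\le q^{-C}\,\mathbb Ev^2.$$

Thus $\Psi$ has operator norm at most $q^{-C/2}$ between the two probability spaces. In the same normalization, the trace norm of $M$ is at most $(\operatorname{rank}M\cdot\mathbb EM^2)^{1/2}$. We obtain $\delta-\epsilon\le q^{-C/2}(1+\epsilon)\sqrt{\operatorname{rank}M}$. ∎

To apply the lemma, label $2kq$ distinct classes by $(l,i,c)\in[k]\times[q]\times\{0,1\}$. Row $a$ is the initial state $I^a$ that equals $a_{li}\oplus c$ on class $(l,i,c)$ and zero on unlabeled classes. Column $(\sigma,b)$ *selects* the $k$ classes $(l,\sigma_l,b_l)$, whose initial values are $y_1,\dots,y_k$. We will associate with this column a constant behavior $x$ that puts no mass on the other labeled classes.

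For an accurate lifting of dimension $N$, the matrix

$$M(a;\sigma,b)=w(x)^{\top}Pe^{L(x)T}\,\Phi(I^a) \tag{5}$$

has rank at most $N$. Each entry is within $\epsilon$ of the corresponding $\Theta(T)$.

### 4.2 A bound for every degree distribution

**Theorem 1** *Suppose that $n\ge8$, that every population has at least two strategies, and that $\nu:=\min_j\theta_j>\gamma$. Put*

$$h=\frac12\Big(1-\frac\gamma\nu\Big),\qquad \omega=\min_d\frac{dm^d}{\bar d\,n^d}.$$

*If $T\ge\ln(1/\omega)/(\nu-\gamma)$ and $\epsilon\le h/8$, then every $(\epsilon,T)$-accurate lifting has dimension*

$$N\ge(h/9)^2\,2^{\frac12\sqrt{h\lfloor n/8\rfloor}}.$$

*Proof* Take $q=2$ and $k=\lfloor n/8\rfloor$. Reserve the last strategy of each population. At least $n/2$ classes remain, and we label $4k$ of them. A column gives mass $m^d/n^d$ to each selected class of population $d$. It gives the remaining mass to the reserved strategy.

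If $y=0$, then $\Theta(T)=0$. Otherwise $\Theta(0)\ge\omega$, and (3)–(4) give

$$\frac1{\Theta(T)}\le\frac{e^{-(\nu-\gamma)T}}\omega+\frac1{2h}\le\frac1h.$$

We may therefore take $f_-(l)=h\mathbf 1_{l\ge1}$, $f_+(l)=\mathbf 1_{l\ge1}$, and $\delta=h/4$.

Suppose that $f_--\delta\le Q\le f_++\delta$ on $\{0,\dots,k\}$. Let $\Gamma=\max_{[0,k]}|Q'|$. Then $\Gamma\ge Q(1)-Q(0)\ge h/2$, and the oscillation of $Q$ on $[0,k]$ is at most $1+h/2+\Gamma$. Markov's inequality bounds $\Gamma$ by $(\deg Q)^2/k$ times this oscillation. Hence

$$(\deg Q)^2\ge\frac{k\Gamma}{1+h/2+\Gamma}\ge\frac{kh}{2(1+h)}\ge\frac{kh}4.$$

Apply Lemma 1 to (5) with $C=\lceil\frac12\sqrt{hk}\rceil$, noting that $(\delta-\epsilon)/(1+\epsilon)\ge h/9$. ∎

Suppose that $\nu$ stays above a fixed constant greater than $\gamma$ and that $1/\omega$ is polynomial in $n$. Then a horizon of order $\ln n$ already forces dimension $2^{\Omega(\sqrt n)}$ at a fixed small error. Two strategies per population are enough for this conclusion.

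### 4.3 The exponent at a fixed horizon

**Theorem 2** *Fix $T>0$ and $0<\epsilon<p/2$, and let $C=\lceil\ln(p/(2\epsilon))/\ln\rho\rceil$. Consider a single population with $\lambda d=\mu$ and strategies $s_i=(i-1)/n$, $i\in[n]$. There is $c=c(\mu,\gamma,T,\epsilon)>0$ such that, for all large $n$, every $(\epsilon,T)$-accurate lifting has dimension at least $cn^C$.*

*Proof* We use Chebyshev's formula [17, Chapter II]. For $\alpha>1$, the best uniform error in approximating $1/(\alpha+u)$ on $[-1,1]$ by polynomials of degree at most $\ell$ is

$$\frac{(\alpha-\sqrt{\alpha^2-1})^\ell}{\alpha^2-1}.$$

With $\alpha=1+2/\beta$, we have

$$f\Big(\frac{1+u}2\Big)=\frac K\beta-\frac{2K}{\beta^2}\cdot\frac1{\alpha+u},\qquad \alpha^2-1=\frac{4(1+\beta)}{\beta^2}.$$

So the best error for $f$ on $[0,1]$ is $\frac p2\rho^{-\ell}$. By the choice of $C$, we can fix $\epsilon<\delta<\delta'<\frac p2\rho^{-(C-1)}$.

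For some $k$, no polynomial of degree less than $C$ is within $\delta'$ of $f$ on $\{0,1/k,\dots,1\}$. Otherwise, Lagrange interpolation would bound the coefficients of such polynomials uniformly for large $k$. A subsequential limit would then be within $\delta'$ of $f$ on all of $[0,1]$.

Choose $\eta\in(0,1)$ so that $f-f_T^{(1-\eta)\mu}\le\delta'-\delta$ on $[0,1]$. Put $q=\lfloor\eta n/(2k)\rfloor$ and label the first $2kq$ classes. Their rates are at least $(1-\eta)\mu$. A column gives mass $1/k$ to each selected class, so $\Theta(0)=|y|/k$. By (4), Lemma 1 applies to (5) with

$$f_-(l)=f_T^{(1-\eta)\mu}(l/k),\qquad f_+(l)=f(l/k).$$

Since $k,\eta,\delta$ do not depend on $n$, the result follows. ∎

Both theorems use only that the prediction is a behavior-dependent linear function of behavior-independent features. They also apply to separate regressions fitted for each behavior and horizon on a common dictionary.

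## 5 Matching liftings

The truncation in [1] returns the Taylor polynomial of the solution in the initial state. For one class with rate $\mu$ and initial value $y$, its error at order $C$ is $f(y)(\beta y)^C$. It therefore diverges when $\beta y>1$, as is well known (see [6]). In this section, we construct liftings that work for every horizon.

### 5.1 A branching representation

Fix a behavior path, a time $t\le T$, and a class $j$. We run a particle system for $0\le u\le t$.

- It starts from one *active* particle, the root, of class $j$.
- Every living particle dies at rate $\gamma$ and gives birth at rate $\mu$.
- A child $v$ born at time $u$ independently receives a class $j_v$ with law $w(x(t-u))$ and a *mark* uniform on $[0,\mu]$.
- The child is active if its parent is active and its mark is below the rate $\theta$ of the parent's class.

Let $Y_u$ count the living particles. Let $Z_u\in\mathbb N^n$ count the living active particles by class, and write $S=\mathbf 1-I$. We use multi-index notation.

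**Lemma 2** *We have $S_j(t)=\mathbb E\,S(0)^{Z_t}$. Moreover, for $0\le\zeta<1+1/\beta_t$,*

$$G_t(\zeta):=\mathbb E\,\zeta^{Y_t}=1+\frac{K_t(\zeta-1)}{1-\beta_t(\zeta-1)}. \tag{6}$$

*Proof* Consider the product $S(t-u)^{Z_u}$. A factor of class $i$ contributes the drift

$$-\dot S_i+\gamma(1-S_i)+\theta_iS_i\Big(\sum_lw_lS_l-1\Big),$$

multiplied by the other factors. This vanishes by (1). The product is thus a bounded martingale, which proves the first identity. Taking one class with rate $\mu$ gives $G_t(\zeta)=1-f_t(1-\zeta)$ on $[0,1]$. The power series extends this identity to the stated range. ∎

We will use the following form of Kolmogorov's equation. Suppose that a finite Markov chain, possibly killed, has generator $L(x(t-u))$ at time $u$. If $\dot z=L(x(t))z$, then $z(t)$ at a given state is the expectation of $z(0)$ at the final state of the chain started there. Killed paths contribute zero.

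### 5.2 A reduced Carleman system

**Lemma 3** *For integers $m\ge1$ and $C\ge0$, some polynomial $Q$ of degree at most $C$ satisfies*

$$|Q(l)-\mathbf 1_{l\ge1}|\le\exp\Big(-\frac{(C+1)^2}{2m+1}\Big),\qquad l=0,\dots,m.$$

*Proof* If $C\ge m$, interpolate. Otherwise, use the discrete Chebyshev polynomials $H_\ell$. They are orthogonal on $\{0,\dots,m\}$ and satisfy [18, Section 9.5]

$$H_\ell(0)=1,\qquad \sum_{l=0}^mH_\ell(l)^2=\frac{(m+\ell+1)!\,(m-\ell)!}{(2\ell+1)\,(m!)^2}.$$

By induction on $C$, the squared Euclidean distance from $\mathbf 1_{l=0}$ to the polynomials of degree at most $C$ is

$$1-\sum_{\ell=0}^C\|H_\ell\|^{-2}=\prod_{\ell=0}^C\frac{m-\ell}{m+1+\ell}.$$

Each factor is at most $\exp(-2(2\ell+1)/(2m+1))$. Take $Q$ to be one minus the orthogonal projection. ∎

**Theorem 3** *Let $T>0$ and $0<\epsilon<1$, and put*

$$m=\lceil(2\beta+1)\ln(4/\epsilon)\rceil,\qquad C=\Big\lfloor\sqrt{(2m+1)\ln(2/\epsilon)}\Big\rfloor\le\sqrt{4\beta+5}\,\ln(4/\epsilon).$$

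*Every model has an $(\epsilon,T)$-accurate lifting of dimension $(m+1)\binom{n+C}C$. Its matrix $L(x)$ is affine in $x$, and its features are polynomials of degree at most $C$.*

*Proof* Kill the chain $(Y_u,Z_u)$ when $Y_u$ exceeds $m$. On the states $|Z|\le k\le m$, its generator is

$$\begin{aligned}(Lz)(k,Z)={}&\gamma k\,[z(k-1,Z)-z(k,Z)]+\mu k\,[z(k+1,Z)-z(k,Z)]\\&+\gamma\sum_iZ_i\,[z(k-1,Z-\mathbf e_i)-z(k-1,Z)]\\&+\sum_{i,j}\theta_jw_i(x)Z_j\,[z(k+1,Z+\mathbf e_i)-z(k+1,Z)],\end{aligned} \tag{7}$$

where $z(-1,\cdot)=z(m+1,\cdot)=0$.

Let $V$ be the space of tuples $(z(k,\cdot))_{k=0}^m$ of polynomials in $Z$ of degree at most $C$. A finite difference lowers the degree by one, and multiplication by a coordinate raises it by one. Hence (7) defines a linear operator on $V$ that is affine in $x$. At a state of the chain, all terms referring to $|Z|>k$ or to negative coordinates cancel or have coefficient zero. A solution in $V$ therefore restricts to a solution of Kolmogorov's equation. The space $V$ has the stated dimension.

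Write the polynomial of Lemma 3 as $Q(l)=\sum_{\ell\le C}c_\ell\binom l\ell$. Its error is at most $\epsilon/2$. Define

$$\Phi(I)(k,Z)=\sum_{|\alpha|\le C}c_{|\alpha|}\binom Z\alpha I^\alpha,\qquad (Pz)_j=z(1,\mathbf e_j). \tag{8}$$

At a state of the chain, $\Phi(I)(k,Z)=\mathbb EQ(X)$, where $X\le m$ is a sum of independent $\operatorname{Bin}(Z_i,I_i)$ variables. This is within $\epsilon/2$ of $\Pr(X\ge1)=1-(\mathbf 1-I)^Z$. Lemma 2 now gives

$$|\hat I_j(t)-I_j(t)|\le\epsilon/2+\Pr\big(\max_{u\le T}Y_u>m\big).$$

Take $\zeta=1+1/(2\beta)$. Since $\mu>\gamma$, the process $\zeta^{Y_u}$ is a submartingale. Also $G_T(\zeta)=1+K/\beta\le2\zeta$. Doob's inequality bounds the last probability by

$$2\zeta^{-m}\le2e^{-m/(2\beta+1)}\le\epsilon/2.$$

The stated bound on $C$ follows from $2m+1\le(4\beta+5)\ln(4/\epsilon)$. ∎

The features (8) are the monomials of [1], reweighted and combined with a birth–death counter. No resets are needed when the herd revises its strategies.

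The counter is what permits the small degree. For comparison, ordinary Carleman truncation in the variables $S$ also converges: at order $m$, it is the chain $Z$ killed when $|Z|>m$. When all rates equal $\mu$ and $I(0)=0$, its error is at least

$$\Pr(Y_T>m)=p\Big(\frac\beta{1+\beta}\Big)^m\ge pe^{-m/\beta}.$$

It therefore needs order at least $\beta\ln(p/\epsilon)$. Theorem 3 replaces $\beta$ by its square root, and Theorem 2 shows that no further power of $\beta$ can be saved.

### 5.3 The sharp constant

We now match the factor $1/\ln\rho$ in Theorem 2. The idea is that most particles can be grouped into a bounded number of cells, within which their classes are identically distributed.

**Theorem 4** *Fix $T>0$ and $1<R<\rho$. There is $A=A(\mu,\gamma,T,R)$ with the following property. For $0<\epsilon<1$, put $C=\lceil\ln(A/\epsilon)/\ln R\rceil$. Every model has an $(\epsilon,T)$-accurate lifting of dimension at most $A'n^C$, with $L$ affine in $x$. The constant $A'$ depends only on $\mu,\gamma,T,R,\epsilon$.*

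*Proof* Put $\zeta=(R+2+R^{-1})/4$. Since $1<R<\rho$, we have $1<\zeta<1+1/\beta$.

*Step 1: truncating monomials.* Let $Z\in\mathbb N^g$ and $\ell\in\mathbb Z$. Take independent variables $W_c$ with $W_c+Z_c\sim\operatorname{Bin}(2Z_c,\frac12)$. Writing $y_c=\cos^2(\phi_c/2)$ gives $y_c^{Z_c}=\mathbb E\cos(W_c\phi_c)$. Define

$$Q_{Z,\ell}(y)=\mathbb E\Big[\mathbf 1\Big\{\sum_c|W_c|\le\ell\Big\}\prod_c\cos(W_c\phi_c)\Big].$$

This is a polynomial of total degree at most $\ell$, and it is zero if $\ell<0$. Its degree in $y_c$ is at most $Z_c$. Since $\mathbb ER^{|W_c|}\le2\zeta^{Z_c}$, we have on $[0,1]^g$

$$|Q_{Z,\ell}(y)-y^Z|\le\Pr\Big(\sum_c|W_c|>\ell\Big)\le\min\{1,\ 2^g\zeta^{|Z|}R^{-\ell}\}. \tag{9}$$

*Step 2: an invariant space.* We will choose integers $B$, $H$, and $m$, in this order. Divide $[0,\mu]$ into $B$ equal bins. Add to the particle system an independent Poisson clock of rate $HB/T$. Every $H$-th tick starts a new *window*. Call the clock *good* if it divides $[0,T]$ into at most $2B$ windows, each of length at most $2T/B$. For fixed $B$, this has probability tending to one as $H\to\infty$.

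Name the $i$-th child of particle $v$ by $vi$. The *record* contains the number of ticks so far. It also contains, for each particle born so far, its name, its windows of birth and death where applicable, the bin of its mark, and the bin of its rate $\theta_{j_v}$. The root has no mark.

The record and the vector $\mathbf j=(j_v)$ of classes form a Markov chain. Kill it when the number of ticks and births exceeds $m$. Its records then belong to a finite set $\Omega$ that depends only on $B,H,m$. We allow all pairs of a record and a class vector as states, including unreachable ones.

Let $V$ consist of the functions that, for each record, are sums of functions of at most $C$ coordinates of $\mathbf j$. Then $\dim V\le|\Omega|2^{m+1}n^C$.

The generator is affine in $x$ and preserves $V$. Indeed, no transition rate depends on $\mathbf j$, and ticks and deaths leave $\mathbf j$ unchanged. A birth contributes a weighted sum of terms $z(\text{new record},(\mathbf j,i))$ over the new class $i$. Each such term is again a sum of functions of at most $C$ coordinates of $\mathbf j$.

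We take $L(x)$ to be the generator restricted to $V$. The output $(Pz)_j$ is the value of $z$ at the initial state with root class $j$.

*Step 3: the features.* In a given window, a *family* consists of a particle alive at its start and the descendants of that particle born during the window. The last window ends at $t$. A birth is a *tie* if the child's mark lies in the bin of the parent's rate. A family is *simple* if it has no tie and at most one event, a birth or a death, in its window.

A particle is *exceptional* if it is the root or belongs to some nonsimple family. Otherwise it is *regular*. Let $\Lambda$ be the number of exceptional particles. The *cell* of a regular particle is the pair formed by its birth window and its rate bin. All these notions are determined by the record. A good clock gives at most $2B^2$ cells.

Let $\mathcal F$ be generated by the tick times, the record at time $t$, the marks, and the classes of the exceptional particles. The active set is $\mathcal F$-measurable. The bins decide every comparison except at a tie, and at a tie the parent is exceptional.

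We claim that, given $\mathcal F$, the classes of the regular particles are independent, with laws depending only on their cells. Let $u_v$ be the birth time of $v$. For a fixed record, the joint density of event times and classes is proportional to

$$\exp\Big(-(\gamma+\mu)\sum_v\text{lifetime of }v\text{ in }[0,t]\Big)\prod_{v\ne\text{root}}w_{j_v}(x(t-u_v)).$$

If $v$ is regular, its parent was alive at the start of its birth window, and neither has another event in that window. Thus $u_v$ ranges freely over the window, with no ordering constraint involving other event times. The only factor involving $(u_v,j_v)$ is $e^{(\gamma+\mu)u_v}w_{j_v}(x(t-u_v))$, and its domain is determined by the cell. This proves the claim. Let $\bar y_c$ be the conditional mean of $S_{j_v}(0)$ in cell $c$.

Let $\Pi$ be the product of $S_{j_v}(0)$ over the living active exceptional particles. Let $Z'_c$ count the living active regular particles in cell $c$. In $Q_{Z',C-\Lambda}(y)$, replace each monomial $y^\alpha$ by the product of $S_{j_v}(0)$ over the first $\alpha_c$ of these particles in each cell $c$, ordered by name. Multiply the result by $\Pi$ and call it $\Xi$.

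For a fixed record and fixed marks, split $\Xi$ according to the values of the exceptional classes. Each resulting term depends on $\Lambda$ exceptional and at most $C-\Lambda$ regular coordinates. If $\Lambda>C$, then $\Xi=0$.

Given the record and the classes, the marks are independent and uniform in their bins. Define $\Phi(I(0))$ to be the average of $1-\Xi$ over these marks. It belongs to $V$ and depends neither on $t$ nor on the behavior. By the claim,

$$\mathbb E[\Xi\mid\mathcal F]=\Pi\,Q_{Z',C-\Lambda}(\bar y),\qquad \mathbb E[S(0)^{Z_t}\mid\mathcal F]=\Pi\,\bar y^{Z'}.$$

Both killing and goodness of the clock are $\mathcal F$-measurable. Lemma 2 and (9) therefore yield

$$|\hat I_j(t)-I_j(t)|\le\Pr(\text{bad clock})+\Pr(\text{killed})+4^{B^2}R^{-C}\,\mathbb E[R^\Lambda\zeta^{Y_t};\text{good clock}]. \tag{10}$$

*Step 4: few particles are exceptional.* Put $U=G_T(\zeta)+1$. We show that the expectation in (10) is at most $RU$ when $B$ is large, uniformly in $H$, $t$, the model, and the behavior.

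Condition on a good clock. Each birth is a tie with probability $1/B$, independently of the tree, the classes, and the other ties. In a window of length $\Delta\le2T/B$, let $X$ be the size of a family and define

$$\varphi_\Delta(v)=\mathbb E\big[R^{X\mathbf 1\{\text{nonsimple}\}}v^{Y_\Delta}\big].$$

The number $\Lambda-1$ is at most the total size of the nonsimple families. If $\Delta_1,\dots,\Delta_k$ are the window lengths in $[0,t]$, the branching property gives

$$\mathbb E[R^{\Lambda-1}\zeta^{Y_t}\mid\text{clock}]\le\varphi_{\Delta_1}\circ\dots\circ\varphi_{\Delta_k}(\zeta). \tag{11}$$

Comparison with a pure birth process gives $\Pr(X>l)\le(\mu\Delta)^l$. We also have

$$\Pr(\text{nonsimple})\le2(\gamma+\mu)^2\Delta^2+\mu\Delta/B.$$

For large $B$ and $1\le v\le U$, it follows that

$$\begin{aligned}\varphi_\Delta(v)&\le G_\Delta(v)+(RU)^2\Pr(\text{nonsimple})+\sum_{l\ge3}(RU)^l(\mu\Delta)^{l-1}\\&\le G_\Delta(v)+A_1\Delta/B,\end{aligned}$$

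where $A_1$ depends only on $\mu,\gamma,T,R$. Enlarging $A_1$, formula (6) also gives $0\le G'_\Delta\le e^{A_1\Delta}$ on $[1,U]$.

Choose $B\ge A_1Te^{A_1T}$ large enough for these estimates. Apply the maps in (11) from right to left, using $G_\Delta\circ G_s=G_{s+\Delta}$. By induction, after windows of total length $s\le T$, the value lies between $1$ and

$$G_s(\zeta)+A_1se^{A_1s}/B\le U.$$

This proves the bound on the expectation.

Finally, put $A=3\cdot4^{B^2}RU$, so the last term of (10) is at most $\epsilon/3$. Choose $H$ and then $m$ so that each of the other two terms is at most $\epsilon/3$. These choices do not depend on the model. ∎

**Corollary 1** *For $T>0$ and $0<\epsilon<p/2$,*

$$\frac{\sqrt\beta}2\ln\frac p{2\epsilon}\le\frac{\ln(p/(2\epsilon))}{\ln\rho}\le\kappa^-\le\kappa^+\le\sqrt{4\beta+5}\,\ln\frac4\epsilon.$$

*For each fixed $T>0$,*

$$\lim_{\epsilon\to0}\frac{\kappa^-}{\ln(1/\epsilon)}=\lim_{\epsilon\to0}\frac{\kappa^+}{\ln(1/\epsilon)}=\frac1{2\operatorname{arsinh}(\beta^{-1/2})}.$$

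*Proof* The inequalities follow from Theorems 2 and 3. For the limits, combine Theorems 2 and 4 and let $R\uparrow\rho$. ∎

If $\beta\ge1$ and $\epsilon\le(1-\gamma/\mu)^2/4$, then $p/2\ge\sqrt\epsilon$ and $\sqrt{4\beta+5}\le3\sqrt\beta$. This gives the constants $1/4$ and $6$ stated in the introduction.

## 6 Numerical illustration

We evaluate the formulas above for $\mu=3\gamma$ and $\epsilon=0.01$. No simulation is involved.

| $\gamma T$ | $\beta$ | Exponent required of any lifting (Theorem 2) | Exponent achieved (Theorem 3) | Order required by ordinary truncation in $S$ |
|---|---|---|---|---|
| 1 | 9.6 | at least 6 | 35 | at least 41 |
| 2 | 80.4 | at least 16 | 101 | at least 339 |
| 3 | 603.6 | at least 44 | 276 | at least 2536 |

With a mean infectious period of one week, a two-week forecast requires dimension $\Omega(n^{16})$ in the worst case. This statement is asymptotic in $n$. In all three cases $\beta>1$, so the truncation in the variables $I$ does not converge on the whole state space.

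## 7 Conclusion

In this paper, we have determined how far the Carleman approach of [1] can be improved within liftings that have behavior-independent features and a linear output. For long horizons and small errors, the worst-case exponent of the number of classes has order $e^{(\mu-\gamma)T/2}\ln(1/\epsilon)$. We have also found its leading constant as $\epsilon\to0$ at every fixed horizon. Monomials combined with a counter attain the optimal order, and no other dictionary can improve that order.

The lower bounds use initial states that vary from class to class. They do not cover a common initial infection level, nonlinear outputs, or features recomputed from the new herd behavior after each revision. The exact exponent at a fixed error remains open.
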